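\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ee}{\mathbb{E}}

\title[Reconstructing pedigrees with finitely many states]
{Reconstructing pedigrees under finite-state Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A pedigree records the mother and the father of each individual in the
ancestry of a population. We ask whether it is determined by the
sequences of living individuals when sites evolve independently under a
Markov process with a fixed number $q$ of states. Thatte and Steel found
a two-state process for which it is not, and their positive results need
an alphabet that grows with the pedigree. We show that the answer turns
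on whether the process distinguishes mothers from fathers. For every $q$
there are two non-isomorphic pedigrees, with $O(q^2)$ vertices, that no
$q$-state process symmetric in the parents can separate. Without this
symmetry, and for every $q\ge 6$, almost every $q$-state process
separates all pedigrees simultaneously, whatever their size, depth or
degree of inbreeding. The distribution of the state of one individual at
one site then determines that individual's entire ancestry. Two states
never suffice. We also obtain versions for founders in equilibrium and
for diploid genotypes.
\end{abstract}

\maketitle

\section{Introduction}

Inference of evolutionary trees rests on an identifiability theorem.
When a character with finitely many states evolves on a tree by a
non-degenerate Markov process, its distribution at the leaves determines
the unrooted tree \cite{steel,chang}. One alphabet serves for trees of
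every size, and pairs of leaves already carry the necessary information.

Thatte and Steel \cite{ts} asked for a corresponding result for
pedigrees, where the state of an individual depends on the states of two
parents. Does the joint distribution of the extant states determine the
pedigree, or must some parts of it remain unresolved `ghosts'? They
exhibited pedigrees that cannot be told apart under one symmetric
two-state process. They also described processes that permit
reconstruction, but each of these gives every ancestor a private symbol,
so that the alphabet must grow with the pedigree. Their main process is,
moreover, not Markovian from parents to children (see \cite{thatte13}).
This left open whether any Markov process on a fixed finite alphabet can
identify all pedigrees.

Subsequent work has concentrated on particular models. Thatte
\cite{thatte13} showed that a recombination--mutation model with small
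crossover probability determines the numbers of certain sequences of
subgraphs. Kirkpatrick \cite{kirk}, extending observations of Donnelly
\cite{don}, studied pedigrees with equal Mendelian likelihoods. Kim,
Mossel, Ramnarayan and Turner \cite{kim} gave an efficient algorithm
that recovers most of a random pedigree of limited depth, when families
are large and the alphabet is large compared with the founding
population; see also \cite{mv}. They list finite alphabets and heavier
inbreeding among their open questions. We know of no earlier theorem
that covers all pedigrees with a fixed alphabet.

In this paper we treat the general Markov model, and find that there are
two opposite answers. Suppose first that the process is unchanged when
the two parents are exchanged, as it is in the example of \cite{ts}.
Then ghosts occur for every such process on every finite alphabet
(Theorem~\ref{thm-blind}), and they occur in almost every sufficiently
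deep Wright--Fisher pedigree (Corollary~\ref{cor-wf}). Suppose instead
that mothers and fathers may contribute differently. Then, on any
alphabet of at least six states, almost every process identifies all
pedigrees, and does so from pairs of extant individuals
(Theorem~\ref{thm-main}, our main result). No assumption is made about
generations, family sizes or inbreeding, and no bound on the size of the
pedigree is needed. With fourteen states the founders may be drawn from
the equilibrium of the process (Theorem~\ref{thm-eq}). With twelve
alleles the result holds for diploid genotypes, provided that meiosis
may differ between the sexes (Corollary~\ref{cor-dip}).

Six states cannot name the ancestors, so the proof has to locate them in
another way. If a child takes a mutation from its mother whenever she
has one, and otherwise from its father, then an extant individual
displays the first mutation in a depth-first search of its ancestry. The
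probability that a given ancestor supplies this mutation encodes that
ancestor's position in the search. Two kinds of mutation allow us to
read two positions at once, those of a child and of its parent.

As in \cite{ts}, the process is assumed known and the sequences may be
as long as we please. We show that very long sequences are unavoidable
in the worst case. We also show that two states never suffice, but we
have not been able to decide the cases of three, four and five states.

\section{Definitions and preliminaries}

A {\em pedigree on $X$} is a finite directed acyclic graph in which each
vertex is female or male, and either is a {\em founder}, with no
parents, or has exactly two parents, a female $m(v)$ and a male $f(v)$.
The non-empty set $X$ of {\em extant} vertices is the set of vertices
without children. Extant vertices are labelled, and their sexes play no
role. We write $A(v)$ for the set of ancestors of $v$, including $v$
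itself. For $Y\subseteq X$, the pedigree formed by the ancestors of the
members of $Y$ is denoted by $P(Y)$. A pedigree is {\em simple} if it
splits into generations, with $X$ as the first, the founders as the
last, and the parents of each vertex in the generation above it.

Two pedigrees on $X$ are {\em isomorphic} if some digraph isomorphism
between them fixes $X$ pointwise. They are {\em gender-isomorphic} if it
can be chosen to commute with $m$ and $f$. Our negative results concern
pedigrees that are not even isomorphic, while our positive results
recover the pedigree up to gender-isomorphism.

The following observation is due to Steel and Hein \cite{sh}. We give
the proof because we shall also apply it to infinite pedigrees in which
every vertex is an ancestor of a member of $X$.

\begin{lem}\label{lem-pairs}
If $P(Y)$ and $Q(Y)$ are gender-isomorphic for all $Y\subseteq X$ with
$1\le |Y|\le 2$, then $P$ and $Q$ are gender-isomorphic.
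\end{lem}

\begin{proof}
Every vertex has the form $w(x)$, where $x\in X$ and $w$ is a
composition of the maps $m$ and $f$. By hypothesis, $w(x)$ is defined in
$P$ exactly when it is defined in $Q$, and $w(x)=w'(x')$ holds in $P$
exactly when it holds in $Q$. So $w(x)\mapsto w(x)$ is a
gender-isomorphism.
\end{proof}

Let $S$ be a set of $q\ge2$ states. A {\em $q$-state law} is a pair
$\theta=(\pi,K)$, where $\pi$ is a probability distribution on $S$, and
so is $K(\cdot\mid a,b)$ for each $a,b\in S$. The law assigns a random
state $U_v$ to each vertex $v$ of $P$, the assignment $(a_v)$ having
probability
\begin{equation}\label{eq-markov}
 \prod_{v\text{ a founder}}\pi(a_v)
 \prod_{v\text{ not a founder}}K(a_v\mid a_{m(v)},a_{f(v)}).
\end{equation}
We write $p_P^\theta$ for the distribution of $(U_x)_{x\in X}$. Its
marginal on $Y\subseteq X$ is $p_{P(Y)}^\theta$. Sequences of length $k$
consist of $k$ independent samples ({\em sites}) from $p_P^\theta$.

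A law is {\em sex-blind} if $K(c\mid a,b)=K(c\mid b,a)$ for all $a,b,c$.
It {\em identifies pedigrees} if $p_P^\theta\ne p_Q^\theta$ whenever $P$
and $Q$ are pedigrees on the same set that are not gender-isomorphic.

Omitting one entry from each of the $q^2+1$ distributions in a law
leaves $D=(q^2+1)(q-1)$ {\em free entries}. The laws form a convex body
in $\mathbb{R}^D$, and `almost every' refers to Lebesgue measure on this
body. If $P$ has $n$ vertices, then each entry of $p_P^\theta$ is a
polynomial in the free entries, with integer coefficients and degree at
most $n$.

\section{Pedigree reconstruction}

We first determine what prevents a law from identifying pedigrees, and
then state the results in the other direction.

\subsection{Negative results}

We begin with the laws that treat the two parents alike.

\begin{thm}\label{thm-blind}
For every $q\ge2$ and every $X$ there are non-isomorphic simple
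pedigrees $P_0$ and $P_1$ on $X$, each with fewer than $16(q+1)^2$
vertices outside $X$, such that $p_{P_0}^\theta=p_{P_1}^\theta$ for
every sex-blind $q$-state law $\theta$. The two pedigrees have the same
founders, and the equality holds conditionally on any assignment of
states to them.
\end{thm}

Among $q+1$ founders, some two must have the same state. We build a
pedigree in which every such coincidence creates a symmetry. The
building block is a parity gadget, of the kind used for graph
isomorphism in \cite{cfi,jkmt}. A different parity construction for
pedigrees appears in \cite{thatte06}.

\begin{proof}
List each pair $(i,j)$ with $1\le i<j\le q+1$ once. For each $i\le q$,
append $i$ further copies of $(i,q+1)$. The list now has $q(q+1)$
entries. Append copies of $(q,q+1)$ until its length $R$ is a power of
two, so that $R<2q(q+1)$. The number of entries containing $i$ is
strictly increasing in $i$. Label the leaves of a complete rooted binary
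tree by the $R$ entries, and call its root $\rho$. We construct a
pedigree $P$ with two vertices $\nu_0,\nu_1$ for each node $\nu$ of this
tree.

\begin{enumerate}
\item The founders are a male $v_0$ and females $v_1,\dots,v_{q+1}$.
\item If $\nu$ is a leaf labelled $(i,j)$, then $\nu_0$ is a child of
$v_i$ and $v_0$, and $\nu_1$ is a child of $v_j$ and $v_0$.
\item If $\nu$ has left and right successors $\lambda$ and $\mu$, add
four vertices $\nu_{ab}$, for $a,b\in\{0,1\}$, where $\nu_{ab}$ is a
child of $\lambda_a$ and $\mu_b$. Then $\nu_0$ is a child of $\nu_{00}$
and $\nu_{11}$, and $\nu_1$ is a child of $\nu_{01}$ and $\nu_{10}$. The
vertices $\lambda_a$ and $\nu_{0b}$ are female, and the vertices $\mu_b$
and $\nu_{1b}$ are male.
\end{enumerate}

For $e\in\{0,1\}$, obtain $P_e$ from the pedigree of ancestors of
$\rho_e$ by replacing $\rho_e$ with the set $X$, all of whose members
have the two parents of $\rho_e$. This is a simple pedigree with
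$8R+q-8<16(q+1)^2$ vertices outside $X$. Observe that $P_1$ arises from
$P_0$ by exchanging the fathers of the two parents of $X$.

Fix the states of the founders. There is a leaf $\omega$ whose label
$(i,j)$ satisfies $U_{v_i}=U_{v_j}$. Define a permutation $g$ of the
vertices of $P$ as follows. For each node $\nu$ on the path from
$\omega$ to $\rho$, exchange $\nu_0$ and $\nu_1$. If $\nu\neq\omega$,
also send $\nu_{ab}$ to $\nu_{1-a,b}$ or to $\nu_{a,1-b}$, according as
the left or the right successor of $\nu$ lies on the path. Fix all other
vertices. Then $g$ maps the set of parents of $v$ to the set of parents
of $g(v)$ for every $v$ other than $\omega_0$ and $\omega_1$, and these
two vertices have parents in identical states. As $K$ is sex-blind, $g$
permutes the factors of (\ref{eq-markov}), and so preserves the
conditional distribution of the states. It exchanges the parents of
$\rho_0$ with those of $\rho_1$. Thus the unordered pair of states of
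the parents of $X$ has the same conditional distribution in $P_0$ and
$P_1$, and hence so does $(U_x)_{x\in X}$.

It remains to show that $P_0$ and $P_1$ are not isomorphic. The founders
have distinct numbers of children, so a digraph isomorphism would fix
each of them. Define the {\em type} of a founder to be the founder
itself, and the type of any other vertex to be the multiset of the types
of its parents. An isomorphism would preserve types. We claim that
$\nu_0$ and $\nu_1$ have different types for every $\nu$. This is clear
at a leaf. At another node, let $\lambda_a$ and $\mu_b$ have types
$\alpha_a$ and $\beta_b$. The types of $\nu_0$ and $\nu_1$ are
\[
 \{\{\alpha_0,\beta_0\},\{\alpha_1,\beta_1\}\}
 \quad\text{and}\quad
 \{\{\alpha_0,\beta_1\},\{\alpha_1,\beta_0\}\}.
\]
Their equality would force $\beta_0=\beta_1$ or $\alpha_0=\alpha_1$, so
the claim follows by induction. Taking $\nu=\rho$ shows that there is no
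digraph isomorphism at all from $P_0$ to $P_1$.
\end{proof}

The state may be a whole genome of fixed length. The theorem therefore
covers every mechanism of mutation, recombination and interference on
such a genome that is the same in the two sexes. The pedigrees depend on
the length, so this does not decide the problem of \cite{thatte13}, in
which the length may depend on the pedigree.

We next show that such ambiguity is typical, in the spirit of Schwenk's
theorem on cospectral trees \cite{schwenk}. In the {\em Wright--Fisher
model}, each of the generations $0,\dots,d$ has $N$ females and $N$
males. Each individual below generation $d$ chooses a mother and a
father from the generation above, uniformly and independently. The
pedigree consists of the ancestors of generation $0$.

\begin{cor}\label{cor-wf}
Fix $q\ge2$ and $N\ge 2q(q+1)$. There is $c>0$ such that, with
probability tending to $1$ as $d\to\infty$, the Wright--Fisher pedigree
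is one of at least $2^{cd}$ mutually non-isomorphic pedigrees of the
model that have the same extant distribution under every sex-blind
$q$-state law.
\end{cor}

\begin{proof}
Take $P_0$ with two extant vertices, one of each sex, and let $h$ be its
depth. Each of its generations has at most $R\le N$ vertices of each
sex. Call a multiple $j$ of $h+1$, with $0\le j\le d-h-1$, {\em good} if
all of generation $j$ has the same two parents, and the ancestors of
this couple up to generation $j+h+1$ form a copy of $P_0$, sexes
included. These events depend on disjoint sets of choices and have the
same positive probability. By the law of large numbers there are, for
some $c>0$, at least $cd$ good values with probability tending to $1$.

At any subset of the good values, replace $P_0$ by $P_1$. Each
replacement preserves the conditional distribution of the states of the
couple given the states in generation $j+h+1$, and so preserves the
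extant distribution. An isomorphism preserves generations, and the
generations $j+1,\dots,j+h+1$ of the pedigree induce exactly $P_0$ or
$P_1$. Different subsets therefore give non-isomorphic pedigrees.
\end{proof}

Some limitations remain when the law is not sex-blind.

\begin{prop}\label{prop-limits}
Fix $q\ge2$.
\begin{enumerate}
\item There are two non-isomorphic pedigrees on $11$ vertices that have
the same extant distribution under every two-state law.
\item No $q$-state law with rational entries identifies pedigrees.
\item There is $c>0$ such that, for every $q$-state law and all large
$n$, at least $n^{cn}$ sites are needed to reconstruct each pedigree on
at most $n$ vertices with probability at least $2/3$.
\end{enumerate}
\end{prop}

\begin{proof}
For a permutation $\tau$ of $\{1,\dots,r\}$, define a pedigree $B_\tau$
on $\{a_1,b_1\}$ with $3r+2$ vertices by
\[
 m(a_i)=a_{i+1},\quad m(b_i)=b_{i+1},\quad
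 f(a_i)=c_i,\quad f(b_i)=c_{\tau(i)}\qquad(1\le i\le r).
\]
Each mother has one child and each father has two. An isomorphism must
therefore fix every $a_i$ and $b_i$, and so these $r!$ pedigrees are
mutually non-isomorphic.

(1) Exchanging the labels $a_1$ and $b_1$ turns $B_\tau$ into
$B_{\tau^{-1}}$, so their extant distributions are transposes of each
other. The ancestries of $a_1$ and $b_1$, taken separately, have the
same form, so the two marginals agree. A $2\times2$ table whose row sums
equal its column sums is symmetric. Now let $\tau$ be a $3$-cycle, with
$r=3$.

(2) If $M$ is a common denominator of the entries, then the $B_\tau$
have at most $(M^{3r+2}+1)^{q^2}$ different extant distributions. This
is less than $r!$ for large $r$.

(3) Let $J$ be the largest integer with $J^{q^2}<r!$. Two of the $r!$
distributions differ by at most $1/J$ in every entry. On $k$ sites their
total variation distance is at most $kq^2/(2J)$, whereas it must be at
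least $1/3$. Take $r=\lfloor(n-2)/3\rfloor$.
\end{proof}

\subsection{Positive results}

Our main theorem says that, once there are six states, failure is
confined to a null set of laws.

\begin{thm}\label{thm-main}
Let $q\ge6$. Almost every $q$-state law identifies pedigrees, and so
does every $q$-state law whose free entries are algebraically
independent over $\mathbb{Q}$. Under any of these laws, a pedigree is
determined up to gender-isomorphism by the marginals of $p_P^\theta$ on
sets of at most two extant vertices.
\end{thm}

Exceptional laws cannot be avoided: by Proposition~\ref{prop-limits}(2)
they are dense. The theorem follows from the next statement, which we
prove in Section~\ref{sec-six}.

\begin{prop}\label{prop-six}
Two pedigrees with a single extant vertex that have the same extant
distribution under every six-state law are gender-isomorphic.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
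Suppose that $P$ and $Q$ are not gender-isomorphic. By
Lemma~\ref{lem-pairs}, neither are $P(Y)$ and $Q(Y)$ for some $Y$ with
one or two elements. If $Y=\{x,x'\}$, add to both pedigrees a new vertex
with mother $x$ and father $x'$. The enlarged pedigrees are not
gender-isomorphic, and the distribution at the new vertex is a function
of the law and of the distribution on $Y$. In either case,
Proposition~\ref{prop-six} gives a six-state law under which $P$ and $Q$
have different marginals on $Y$. Adding states that are never reached
makes it a $q$-state law.

Some entry of $p^\theta_{P(Y)}-p^\theta_{Q(Y)}$ is therefore a non-zero
integer polynomial in the free entries. Its zero set has measure zero
and contains no point with algebraically independent coordinates. There
are only countably many pairs $P,Q$ to consider.
\end{proof}

\begin{rem}
The size of the pedigree need not be known. Enumerate the pedigrees on
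$X$, and, given $k$ sites, output the first whose distribution is within
$k^{-1/3}$ of the observed frequencies in every entry. Under a law that
identifies pedigrees, Hoeffding's inequality and the Borel--Cantelli
lemma show that almost surely this is correct for all large $k$.
\end{rem}

One might suspect that Theorem~\ref{thm-main} depends on the founders
being out of equilibrium, so that the state of an individual acts as a
clock. It does not. Call a law {\em stationary} if
\begin{equation}\label{eq-stat}
 \sum_{a,b}\pi(a)\pi(b)K(c\mid a,b)=\pi(c)\qquad\text{for all }c.
\end{equation}
Under such a law, giving a founder two new founders as parents has no
effect on the extant distribution. Let $P^\infty$ be the infinite
pedigree obtained by doing this repeatedly, until no founders remain.
The most that we can hope to recover is $P^\infty$.

\begin{thm}\label{thm-eq}
Let $q\ge14$. For almost every transition table $K$, and every
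distribution $\pi$ satisfying (\ref{eq-stat}), the law $\theta=(\pi,K)$
has the following property: $p_P^\theta=p_Q^\theta$ if and only if
$P^\infty$ and $Q^\infty$ are gender-isomorphic.
\end{thm}

We prove this in Section~\ref{sec-eq}. The asymmetry that we need can
also come from meiosis alone. In a {\em diploid law} on a set $\Sigma$
of alleles, the state of an individual is an unordered pair of alleles.
A founder draws one allele from each of two distributions $\pi_F$ and
$\pi_M$. Any other individual receives independently one allele from its
mother and one from its father, according to tables $K_F$ and $K_M$ that
assign a distribution on $\Sigma$ to each parental genotype. If
$K_F=K_M$, then the law is sex-blind and Theorem~\ref{thm-blind}
applies.

\begin{cor}\label{cor-dip}
If $|\Sigma|\ge12$, then the diploid law $(\pi_F,\pi_M,K_F,K_M)$
identifies pedigrees for almost every choice of its parameters.
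\end{cor}

\begin{proof}
Take a six-state law $(\pi,K)$ on $S$ that identifies pedigrees, and
regard $S\times\{F,M\}$ as a subset of $\Sigma$. For $s\in\{F,M\}$, let
$\pi_s$ give the allele $(c,s)$ probability $\pi(c)$, and let $K_s$ give
it probability $K(c\mid a,b)$ when the parental genotype is
$\{(a,F),(b,M)\}$. No other genotypes arise. Each individual $v$ then
carries one allele $v_F$ tagged $F$ and one allele $v_M$ tagged $M$.

These alleles are the vertices of a pedigree $\widetilde P$, in which
$v_F$ has the ordered parents $m(v)_F,m(v)_M$ and $v_M$ has the ordered
parents $f(v)_F,f(v)_M$. They evolve on $\widetilde P$ by the law
$(\pi,K)$, so the extant genotypes determine $\widetilde P$. The
individuals of $P$ are the labelled extant pairs together with the pairs
of parents in $\widetilde P$, so $\widetilde P$ determines $P$. One
diploid law thus separates all pedigrees, and the polynomial argument
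for Theorem~\ref{thm-main} completes the proof.
\end{proof}

For example, $\Sigma$ may consist of the sixteen haplotypes at two
nucleotide positions. Arbitrarily small perturbations of Mendelian
inheritance on these haplotypes then identify all pedigrees. The
corollary makes no claim about exactly Mendelian inheritance.

\section{A six-state process that allows reconstruction}\label{sec-six}

We now construct an explicit family of laws from which the pedigree can
be read off. Until Section~\ref{sec-eq}, $P$ has a single extant vertex
$x$.

\subsection{The states and the rules of inheritance}

The six states are arranged in three {\em levels}. Level $0$ consists of
the state $0$. Level $1$ consists of the states $+$ and $-$, which we
call signs. Level $2$ consists of the three points
\[
 e_1=(1,-1),\qquad e_2=(-1,-1),\qquad e_3=(0,1)
\]
of the plane. Put $G(\pm)=\pm1$, and let $H$ and $T$ be the first and
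second coordinates of a state of level $2$. These three functions are
zero on all other states. For $|\eta|,|\zeta|\le1/4$, to {\em draw a
state with mean $(\eta,\zeta)$} is to choose $e_1,e_2,e_3$ with
probabilities
\[
 \frac{1-\zeta}{4}+\frac{\eta}{2},\qquad
 \frac{1-\zeta}{4}-\frac{\eta}{2},\qquad
 \frac{1+\zeta}{2}.
\]
The expectation of $(H,T)$ is then $(\eta,\zeta)$.

The law has two real parameters $y,z\in(0,1)$, and a third parameter
$\phi\in\{m,f\}$ that selects one of the two parents. Each vertex $v$
independently receives a {\em mark} $\xi_v$, equal to $0,1,2$ with
probabilities $yz$, $y(1-z)$, $1-y$, and an independent uniformly random
sign $\sigma_v\in\{+1,-1\}$. Suppose that the mother and father of $v$
are in states $a$ and $b$. A founder is treated as though it had two
parents in state $0$. The level of $v$ is the maximum of $\xi_v$ and the
levels of $a$ and $b$, and its state is chosen as follows.

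\begin{enumerate}
\item At level $0$, the state is $0$.
\item At level $1$, the state is $a$ if $a$ has level $1$. Otherwise it
is $b$ if $b$ has level $1$, and $\sigma_v$ if neither does.
\item At level $2$, the state is drawn, using fresh randomness, with the
mean given in the table below.
\end{enumerate}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
level of $a$ & level of $b$ & mean \\ \hline
$2$ & any & $\frac14\,(H(a),\,T(a))$ \\
$0$ & $2$ & $\frac14\,(H(b),\,T(b))$ \\
$1$ & $2$ & $\frac14\,(H(b),\,G(a)H(b))$ \\
$\le1$ & $\le1$ & $\frac14\,(g,\,gg^*)$
\end{tabular}
\end{center}

In the last row, $g=G(a)$ if $\phi=m$, and $g=G(b)$ if $\phi=f$. Also
$g^*=G(a)$ if $a$ has level $1$, and $g^*=G(b)$ otherwise.

Averaging over the mark and the sign gives a six-state law
$\theta(y,z,\phi)$, which does not depend on $P$. The level of $v$ is
the largest mark in $A(v)$. Informally, $H$ carries the sign of a
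selected parent down to $x$, and $T$ compares it with the first sign
created anywhere in the pedigree.

\subsection{Reading the pedigree}

Define a word $L(v)$, whose letters are the vertices of $A(v)$, by
$L(v)=v$ for a founder and
\[
 L(v)=L(m(v))\,L(f(v))\,v
\]
otherwise. Letters may be repeated. Name the vertices of $P$ by the
integers $1,\dots,n$, in the order of their first occurrences in $L(x)$.
This is the order in which a depth-first search, visiting mothers before
fathers, finishes with them. Each occurrence of a vertex is preceded by
all of its other ancestors. Hence $x=n$ and
\begin{equation}\label{eq-anc}
 A(v)\subseteq\{1,\dots,v\}\qquad\text{for every }v.
\end{equation}

\begin{lem}\label{lem-sign}
If $v$ has level $1$, then $G(U_v)=\sigma_{s(v)}$, where $s(v)$ is the
first letter of $L(v)$ with mark $1$.
\end{lem}

\begin{proof}
If the mother has level $1$, then $s(v)=s(m(v))$. If she has level $0$
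and the father has level $1$, then $s(v)=s(f(v))$. Otherwise $s(v)=v$.
These are the three cases of rule (2), so the result follows by
induction.
\end{proof}

For a vertex $t$, define a path $x=w_0,w_1,\dots,w_{d(t)}=t$ by taking
$w_{i+1}=m(w_i)$ if $t\in A(m(w_i))$, and $w_{i+1}=f(w_i)$ otherwise.
Let $E_t$ be the event that $t$ is the least vertex with mark $2$. It
has probability $y^{t-1}(1-y)$. Let $s$ denote the least vertex with
mark $1$, if there is one.

\begin{lem}\label{lem-path}
Condition on all the marks and signs, and suppose that $E_t$ occurs. If
$t$ is not a founder and $\phi(t)$ has level $1$, then the conditional
expectation of $T(U_x)$ is
\[
 4^{-d(t)-1}\,\sigma_{s(\phi(t))}\,\sigma_s .
\]
Otherwise it is zero.
\end{lem}

\begin{proof}
Let $u_1,\dots,u_j$ be the vertices $m(w_i)$ for which $w_{i+1}=f(w_i)$,
in order of increasing $i$. By the definitions of $L$ and of the path,
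the part of $L(x)$ before the first occurrence of $t$ is
\begin{equation}\label{eq-prefix}
 L(u_1)\cdots L(u_j)\,L(m(t))\,L(f(t)),
\end{equation}
where the last two factors are absent if $t$ is a founder. Its letters
are $1,\dots,t-1$, and none of them has mark $2$. So
$u_1,\dots,u_j$ and the parents of $t$ have level at most $1$, and their
states are fixed by the conditioning. Every $w_i$ has level $2$.

The last row of the table applies at $t$. At each other $w_i$, one of
the first three rows applies, and the mean is a linear function of
$(H,T)$ at $w_{i+1}$, with coefficients fixed by the conditioning. We
may therefore follow conditional means down the path from $t$ to $x$.
If $t$ is a founder or $\phi(t)$ has level $0$, then $g=0$ and all these
means vanish.

Otherwise $g=\sigma_{s(\phi(t))}$ by Lemma~\ref{lem-sign}. Apart from
one factor $1/4$ for each vertex of the path, the first coordinate stays
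equal to $g$. The second starts as $gg^*$, and is replaced by
$g\,G(U_{u_i})$ whenever the path passes a vertex $u_i$ of level $1$.
The last replacement is the one with the least $i$. The second
coordinate thus ends as $g\,G(U_u)$, where $u$ is the first vertex of
level $1$ in the list $u_1,\dots,u_j,m(t),f(t)$. By (\ref{eq-prefix}),
$s(u)$ is the first letter of $L(x)$ with mark $1$. Hence $s(u)=s$, and
$G(U_u)=\sigma_s$.
\end{proof}

For $w\in A(v)$, let $B_v(w)$ consist of $1,\dots,w-1$ together with all
letters that precede the first occurrence of $w$ in $L(v)$. Put
\[
 C_v(z)=\sum_{w\in A(v)}z^{|B_v(w)|}.
\]

\begin{lem}\label{lem-degree}
The polynomial $C_v$ has degree exactly $v-1$.
\end{lem}

\begin{proof}
The letter $v$ occurs in $L(v)$ only at the end. By (\ref{eq-anc}),
$B_v(w)$ is therefore a subset of $\{1,\dots,v-1\}\setminus\{w\}$. It
has at most $v-2$ elements if $w\ne v$, and exactly $v-1$ elements if
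$w=v$.
\end{proof}

\begin{lem}\label{lem-formula}
Under the law $\theta(y,z,\phi)$ we have
$\ee\,T(U_x)=(1-y)(1-z)F_\phi(y,z)$, where
\begin{equation}\label{eq-F}
 F_\phi(y,z)=\sum_{t\text{ not a founder}}
 4^{-d(t)-1}\,y^{t-1}\,C_{\phi(t)}(z).
\end{equation}
\end{lem}

\begin{proof}
If no vertex has mark $2$, then $T(U_x)=0$. Otherwise exactly one event
$E_t$ occurs. Suppose that $t$ is not a founder, and put $v=\phi(t)$.
Averaging the expression in Lemma~\ref{lem-path} over the signs gives
$4^{-d(t)-1}$ if $v$ has level $1$ and $s(v)=s$, and gives zero
otherwise.

Given $E_t$, the marks of $1,\dots,t-1$ are independent, and equal $0$
or $1$ with probabilities $z$ and $1-z$. For $w\in A(v)$, we have
$s(v)=s=w$ exactly when $w$ has mark $1$ and all of $B_v(w)$ has mark
$0$. Since $v<t$, this has conditional probability
$(1-z)z^{|B_v(w)|}$. Sum over $w$, multiply by the probability of $E_t$,
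and sum over $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-six}]
By Lemma~\ref{lem-formula}, the distributions of $U_x$ under the laws
$\theta(y,z,\phi)$ determine the polynomials $F_m$ and $F_f$. If they
vanish, then $x$ is a founder. Otherwise the non-founders are the
integers $t$ for which the coefficient of $y^{t-1}$ is non-zero, and the
largest of them is $n$. By Lemma~\ref{lem-degree}, this coefficient has
degree $m(t)-1$ in $z$ for $F_m$, and degree $f(t)-1$ for $F_f$. So we
know the mother and the father of every vertex.
\end{proof}

This also completes the proof of Theorem~\ref{thm-main}.

\subsection{Founders in equilibrium}\label{sec-eq}

To prove Theorem~\ref{thm-eq} we simulate an arbitrary law by a
stationary one. For this purpose we allow {\em signed laws}, whose
entries are real numbers, with $\pi$ and each $K(\cdot\mid a,b)$ still
summing to $1$. Formula (\ref{eq-markov}) defines $p_P^\theta$ for these
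too, and the marginal on $Y$ is still $p^\theta_{P(Y)}$.

Call a pedigree {\em reduced} if no vertex has two parents that are both
founders with only one child. Deleting such couples repeatedly turns $P$
into a reduced pedigree. This changes neither $P^\infty$ nor the extant
distribution under a stationary signed law.

\begin{lem}\label{lem-sim}
There is a set of fourteen states, one of which is denoted by $\circ$,
with the following property. Two reduced pedigrees with a single extant
vertex are gender-isomorphic if they have the same extant distribution
under every stationary signed law $(\pi',K')$ with $\pi'(\circ)=1$.
\end{lem}

\begin{proof}
Let $\theta=(\pi,K)$ be any law on a six-element set $S$, and let
$\varepsilon$ be real. The new state set is
$(S\times\{1,2\})\cup\{\circ,\dagger\}$. Define measures on $S$ by
$\mu_\circ=\pi$ and by letting $\mu_{(a,i)}$ have mass $i$ at $a$. For
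$\alpha,\beta\ne\dagger$ put
\[
 \kappa_{\alpha\beta}(c)=\sum_{a,b\in S}\mu_\alpha(a)\mu_\beta(b)K(c\mid a,b).
\]
Define $K'(\cdot\mid\alpha,\beta)$ by the table below, with the entry at
$\dagger$ chosen to make the sum equal to $1$, and put
$\pi'=K'(\cdot\mid\circ,\circ)$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & $\circ$ & $(c,1)$ & $(c,2)$ \\ \hline
$\alpha=\beta=\circ$ & $1$ & $-2\varepsilon\pi(c)$ & $\varepsilon\pi(c)$ \\
$\alpha=\dagger$ or $\beta=\dagger$ & $0$ & $0$ & $0$ \\
all other cases & $0$ & $(1-2\varepsilon)\kappa_{\alpha\beta}(c)$ &
 $\varepsilon\kappa_{\alpha\beta}(c)$
\end{tabular}
\end{center}

We have $\sum_{\alpha\ne\dagger}\pi'(\alpha)\mu_\alpha=\pi=\mu_\circ$.
Consequently the sum of $\pi'(\alpha)\pi'(\beta)\kappa_{\alpha\beta}$
over the pairs in the last row is
$\kappa_{\circ\circ}-\kappa_{\circ\circ}=0$. So $(\pi',K')$ satisfies
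(\ref{eq-stat}) at every state other than $\dagger$, and hence at
$\dagger$ as well.

Let $P$ be reduced, with extant vertex $x$, and let $p'$ be its extant
distribution under $(\pi',K')$. Put $Z(c)=p'((c,1))+2p'((c,2))$ for
$c\in S$. In an assignment that contributes to $Z(c)$, no vertex is in
state $\dagger$, and the set $W$ of vertices not in state $\circ$
contains $x$ and is closed under taking children. Let $\delta(v)$ be the
number of children of $v$, except that $\delta(x)=1$. A vertex $v$ in
state $(a,i)$ contributes a factor $i^{\delta(v)}$, through its children
or through the definition of $Z$. Summing over the second coordinates
and then the first, we obtain
\[
 Z(c)=\sum_W p_W(c)\prod_{v\in W}
 \bigl(\chi_W(v)+\varepsilon(2^{\delta(v)}-2)\bigr).
\]
Here $\chi_W(v)$ is $1$ if $v$ has a parent in $W$, and $0$ otherwise.
The distribution $p_W$ is that of $U_x$ under $\theta$ on the pedigree
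obtained from $W$ by giving a new founder as second parent to each
vertex with exactly one parent in $W$.

Let $b$ be the number of vertices with at least two children. If $b=0$,
then $P$ is a single vertex and $Z=0$. Suppose that $b\ge1$. The degree
of $Z(c)$ in $\varepsilon$ is at most $b$. A set $W$ contributes to the
coefficient of $\varepsilon^b$ only if it contains all these $b$
vertices and each of its other members has a parent in $W$. So $W$ must
be the set of their descendants, themselves included.

Every ancestor of a vertex outside this $W$ has at most one child. Since
$P$ is reduced, such a vertex is a founder with one child, and so every
non-founder has a parent in $W$. Thus $p_W=p_P^\theta$, and the
coefficient of $\varepsilon^b$ in $Z(c)$ is
\[
 p_P^\theta(c)\prod_{v:\,\delta(v)\ge2}(2^{\delta(v)}-2).
\]
The polynomial $\sum_cZ(c)$ therefore has degree $b$, and its leading
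coefficient is this positive product. Hence the polynomials $Z(c)$
determine $p_P^\theta$. As $\theta$ was arbitrary,
Proposition~\ref{prop-six} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-eq}]
If $P^\infty$ and $Q^\infty$ are gender-isomorphic, then the union of
$P$ and $Q$ inside this infinite pedigree is obtained from each of them
by repeatedly giving parents to founders. So $p_P^\theta=p_Q^\theta$.

Suppose that they are not. Lemma~\ref{lem-pairs} gives a set $Y$ of one
or two vertices for which $P(Y)^\infty$ and $Q(Y)^\infty$ are not
gender-isomorphic. Add a child if $|Y|=2$, as before, and then reduce
both pedigrees. By Lemma~\ref{lem-sim}, with unused states added if
$q>14$, some stationary signed law with $\pi(\circ)\ne0$ separates $P$
from $Q$.

When $\pi(\circ)\neq0$, equation (\ref{eq-stat}) can be solved for
$K(\cdot\mid\circ,\circ)$. The stationary signed laws with
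$\pi(\circ)\ne0$ are thus parametrised by the free entries of $\pi$ and
of the other $q^2-1$ distributions in $K$. These are $q^2(q-1)$
coordinates, and some entry of $p_P^\theta-p_Q^\theta$ is a non-zero
rational function of them. The union of the zero sets, over all such
$P$ and $Q$, is null. The map that sends these coordinates to $K$ is
smooth, and its target also has dimension $q^2(q-1)$, so the image of
this union is null. Finally, almost every $K$ has positive entries, and
then every distribution $\pi$ satisfying (\ref{eq-stat}) has
$\pi(\circ)>0$.
\end{proof}

\subsection{The length of the sequences}

The lower bound in Proposition~\ref{prop-limits}(3) has the following
counterpart. We use the inequality of Brudnyi and Ganzburg \cite{bg}: if
$\Lambda\subset\mathbb{R}^D$ is a convex body, $E\subseteq\Lambda$ has
positive measure, and $\psi$ is a real polynomial of degree at most $n$,
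then
\[
 \sup_\Lambda|\psi|\le
 \bigl(4D\,\mathrm{vol}(\Lambda)/\mathrm{vol}(E)\bigr)^n\sup_E|\psi|.
\]

\begin{prop}
Let $q\ge6$. For almost every $q$-state law there is a constant $C$ such
that, for all $n\ge2$, any pedigree known to have at most $n$ vertices
can be reconstructed from $n^{Cn^2}$ sites with probability at least
$1-1/n$.
\end{prop}

\begin{proof}
There are $n^{O(n)}$ pairs of pedigrees that have the same one or two
extant vertices, have at most $n$ vertices each, and are not
gender-isomorphic. For each pair choose a non-zero entry $\psi$ of
$p_P^\theta-p_Q^\theta$. This integer polynomial has degree at most $n$,
so it is non-zero at some point whose coordinates lie in
$\{0,1/(qn),\dots,n/(qn)\}$. Such a point is a law, and there
$|\psi|\ge(qn)^{-n}$.

By the inequality above, the proportion of laws with
$|\psi|\le n^{-C'n^2}$ is at most $4Dq\,n^{1-C'n}$. For large $C'$ the
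sum of these proportions over all pairs and all $n$ is finite. By the
Borel--Cantelli lemma, almost every law satisfies $|\psi|>n^{-C'n^2}$
for all pairs once $n$ is large. By Theorem~\ref{thm-main} we may
increase $C'$, depending on the law, to cover all $n\ge2$.

For a suitable $C$, Hoeffding's inequality shows that $n^{Cn^2}$ sites
estimate all one-vertex and two-vertex marginal probabilities to within
$\frac13n^{-C'n^2}$, with probability at least $1-1/n$. By
Lemma~\ref{lem-pairs}, any pedigree on at most $n$ vertices that fits
the estimates this closely is gender-isomorphic to the true one.
\end{proof}

\subsection{Example}

We finish by carrying out the reconstruction in a small case. Suppose
that the distributions at $x$ under the laws $\theta(y,z,\phi)$ give
\begin{align*}
 16F_m&=y^2+y^4z^3+4y^5(1+z+z^2),\\
 16F_f&=y^2z+y^4z+4y^5(z^2+z^3+z^4).
\end{align*}
The powers of $y$ that occur are $2$, $4$ and $5$. So there are six
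vertices, the non-founders are $3$, $5$ and $6$, and $x=6$. Adding one
to the degree in $z$ of each coefficient gives the parents.

\begin{center}
\begin{tabular}{c|c|c|c}
$t$ & $3$ & $5$ & $6$ \\ \hline
$m(t)$ & $1$ & $4$ & $3$ \\
$f(t)$ & $2$ & $2$ & $5$
\end{tabular}
\end{center}

Thus the parents of $x$ are half-siblings, with the common father $2$.
As a check, this pedigree has $L(6)=1\,2\,3\,4\,2\,5\,6$ and
$L(5)=4\,2\,5$. Hence $B_5(2)=\{1,4\}$, $B_5(4)=\{1,2,3\}$ and
$B_5(5)=\{1,2,3,4\}$. So $C_5=z^2+z^3+z^4$, in agreement with the last
term of $F_f$.

\end{document}
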